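# On the Sharp Horizon of a Multidimensional Foster-Lyapunov Criterion for Order-Preserving Markov Chains, with an Application to Slotted-Aloha with Independent Sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Rosberg's criterion, in the form given by Kompalli and Mazumdar, derives positive recurrence of an order-preserving Markov chain with a least state from $J\ge2$ Lyapunov functions with non-increasing drifts. It imposes a condition at every time scale $k$ and provides no bounds. We make the criterion effective and determine its strength.

Suppose that the increments of the functions have second moment at most one. Suppose also that, outside a finite set on which their sum is at most $Kk$, one of them has $k$-step drift at most $-\epsilon k$. For fixed $J,K$ and $\epsilon\to0$, we prove that it suffices to assume this for $k$ up to

$$\exp\left((1+o(1))\,\frac{\log^2(1/\epsilon)}{2\log\frac{J}{J-1}}\right),$$

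and that the same quantity bounds the stationary mean of the functions. Both statements are sharp, including the constant in the exponent. In particular, a shorter horizon admits transient chains.

For slotted-Aloha with independent sources, we strictly enlarge the linear stability region of Kompalli and Mazumdar for every $J\ge3$. For three queues with independent Markov-modulated sources, the new region is, up to its boundary, the largest that depends only on arrival rates and attempt probabilities.

## 1 Introduction

Buffered slotted-Aloha is a standard test for stability criteria in several dimensions. Tsybakov and Mikhailov [1] solved the case of two queues. For more queues, Rao and Ephremides [2] and Luo and Ephremides [3] obtained bounds from dominant systems. Szpankowski [4] characterized the region through stationary probabilities that are in general unknown. Bordenave, McDonald and Proutière [5] found an approximation that is asymptotically exact for many queues. Kompalli and Mazumdar [6, 7] gave a sufficient condition that is linear in the arrival rates and holds for every batch distribution.

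The main theorem of [6] is a general criterion. Like Rosberg's [8], it replaces the single function of Foster [9] by $J$ functions, each of which needs negative drift only on part of the state space. Order preservation takes the place of a uniformity assumption made in [8] and in the variant [10]. These criteria require a finiteness condition for every $k\ge1$, and their proofs use a limit for which no rate is given. Quantitative results for monotone chains, such as [11, 12], start instead from a single drift function.

With one function, drift $-\epsilon$ and increments of bounded second moment, Foster's criterion bounds the stationary mean by $O(1/\epsilon)$. We find the corresponding statement for $J\ge2$ functions. Under the second-moment and linear-growth normalizations stated below, Theorem 2.1 assumes a weaker condition than [6] at each scale, assumes it only up to an explicit horizon, and bounds the stationary mean. The horizon and the bound are quasi-polynomial in $1/\epsilon$. Theorem 2.2 shows that the leading term of their logarithm cannot be lowered, even when the condition has the stronger form used in [6].

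Section 2 states and proves these two theorems. Section 3 uses the qualitative part of the argument to enlarge the Aloha region of [6] for independent sources, and Section 3.4 gives a converse for three queues. Section 4 concludes.

## 2 A Finite-Horizon Criterion for Positive Recurrence

Throughout, $\{X^n\}$ is an irreducible aperiodic Markov chain on a countable partially ordered set $(\mathcal X,\preceq)$, generated by $X^{n+1}=f(X^n,\xi^n)$ with i.i.d. inputs $\xi^n$. We call $f$ *order-preserving* if $x\preceq y$ implies $f(x,\xi)\preceq f(y,\xi)$ for every $\xi$. Write $P$ for the transition operator, $\Delta^kV=P^kV-V$ and $\Delta=\Delta^1$.

Given functions $V_1,\dots,V_J\ge0$ and $\epsilon>0$, put $V=\sum_jV_j$ and

$$\mathcal F_k=\{x:\ \min_j\Delta^kV_j(x)>-\epsilon k\}.$$

**Assumption 2.1** *The map $f$ is order-preserving, $\mathcal X$ has a least element $x^*$, and every $\Delta V_j$ is finite and non-increasing.*

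**Assumption 2.2** *For all $x$ and $j$, $\ \mathsf E_x\big(V_j(X^1)-V_j(x)\big)^2\le1$.*

**Assumption 2.3 (horizon $H$)** *For every integer $1\le k\le H$, the set $\mathcal F_k$ is finite and $V\le Kk$ on it.*

Let

$$a=\log\frac J{J-1},\qquad b=\log\frac1\epsilon,\qquad H^\pm=\exp\left(\frac{b^2}{2a}\pm C\,b\log b\right).$$

Here $C$ is a sufficiently large constant. In this section $C$, the threshold $\epsilon_0>0$ below, and all implied constants depend only on $J$ and $K$.

**Theorem 2.1** *Let $J\ge2$ and $K>0$.*

*(i) If Assumption 2.1 holds and every $\mathcal F_k$ is finite, the chain is positive recurrent.*

*(ii) Let $\epsilon\le\epsilon_0$, and let Assumptions 2.1–2.3 hold with $H=H^+$. Then there is an $N\le H^+$ such that $\Delta^NV\le-\epsilon N/2$ outside $\mathcal F_N$. The chain is positive recurrent, it reaches $\mathcal F_N$ from $x$ in mean time at most $2V(x)/\epsilon$, and its stationary law satisfies $\pi(V)\le H^+$.* ∎

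To compare with [6], suppose that $\Delta V_j\le-\epsilon$ outside a set $\mathcal X_j$. Let $\tau_j(x)$ be the least number of steps in which $\mathcal X_j$ can be reached from $x$, and put $\mathcal A_k=\{x:\max_j\tau_j(x)<k\}$. Then $\mathcal F_k\subseteq\mathcal A_k$. Theorem 2.1 of [6] assumes that every $\mathcal A_k$ is finite, together with Assumption 2.1 (the least element enters in its proof). Part (i) therefore contains that theorem, and it is proved by the same method. The new results are part (ii) and the following converse.

**Theorem 2.2** *Let $J\ge2$, $K>0$ and $\epsilon\le\epsilon_0$.*

*(i) Some chain satisfies Assumptions 2.1–2.3 with $H=\infty$ and has $\pi(V\ge H^-)\ge1/2$.*

*(ii) Some transient chain satisfies Assumptions 2.1–2.3 with $H=H^-$.*

*In both examples there are sets $\mathcal X_j$ as above for which Assumption 2.3 holds with $\mathcal A_k$ in place of $\mathcal F_k$.* ∎

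### 2.1 Drift Estimates from the Least State

In this subsection the chain starts at $x^*$ and Assumption 2.1 holds. If $g$ is non-increasing, coupling through common inputs shows that $P^ng$ is non-increasing and that $P^ng(x^*)$ is non-increasing in $n$.

For $g=\Delta V_j$, the partial sums of the sequence $P^ng(x^*)$ are at least $-V_j(x^*)$, so all its terms are nonnegative. Consequently

$$c_j(n):=\tfrac1n\Delta^nV_j(x^*)\ge0\ \text{ is non-increasing in }n,\qquad \Delta^nV_j(x)\le nc_j(n)\ \text{ for all }x.\tag{1}$$

In particular $x^*\in\mathcal F_k$ for all $k$. Put $c(n)=\max_jc_j(n)$. Under Assumption 2.2, $|\Delta V_j|\le1$ and $c(n)\le1$.

The first lemma is the argument of [8, 6] in the form that we need.

**Lemma 2.1** *Let $g_1,\dots,g_J$ be non-increasing functions, integrable under every $n$-step law, with $P^ng_j(x^*)\ge0$ for all $n$. Put $g_j^k=\frac1k\sum_{l<k}P^lg_j$. If $\{x:\min_jg_j^k(x)>-\epsilon\}$ is finite for every $k$, the chain is positive recurrent.*

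*Proof:* Let $m_j=\lim_nP^ng_j(x^*)\ge0$ and $\delta=\epsilon/(2J)$. Choose $k$ with $g_j^k(x^*)\le m_j+\delta$ for all $j$. The variable $m_j+\delta-g_j^k(X^n)$ is nonnegative and has mean at most $\delta$. By Markov's inequality, $\mathsf P(g_j^k(X^n)\le-\epsilon)\le1/(2J)$. Thus a fixed finite set has probability at least $1/2$ at all times. ∎

The lemma uses only order preservation and the least element. Taking $g_j=\Delta V_j$ proves Theorem 2.1(i).

**Lemma 2.2** *Let Assumption 2.2 hold, and let $h$ divide $m$. For all $t$ and $j$,*

$$\mathsf E\big(V_j(X^{t+m})-V_j(X^t)\big)^2\le\sigma^2:=m^2\big(4c(h)+2h/m\big).$$

*Proof:* Write the increment as $M+G$, where $G=\sum_{i<m/h}\Delta^hV_j(X^{t+ih})$. Then $M$ is a sum of $m/h$ martingale differences. Each has second moment at most $h^2$ by Minkowski's inequality, so $\mathsf EM^2\le mh$.

We have $|G|\le m$, $G\le mc(h)$ and $\mathsf EG\ge0$. Hence $\mathsf EG^2\le m\mathsf E|G|\le2m\mathsf EG^+\le2m^2c(h)$. Now use $(M+G)^2\le2M^2+2G^2$. ∎

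The next lemma compares the growth rates at two scales. A function grows more slowly if it is often the one with negative drift. It also grows slowly if the other functions seldom are.

**Lemma 2.3** *Let Assumptions 2.2 and 2.3 hold, let $h$ divide $m\le H$, and let $n=Rm$ with $R$ a positive integer. There are $f_1,\dots,f_J\ge0$ with sum at most one such that, for every $j$,*

$$c_j(n)+\epsilon\le(1-f_j)\big(c_j(m)+\epsilon\big),\tag{2}$$

$$c_j(n)\le c_j(m)\sum_{i\ne j}f_i+\frac KR+\sqrt{\frac{4c(h)+2h/m}{R}}.\tag{3}$$

*Proof:* For $x\notin\mathcal F_m$ choose an index $\iota(x)$ with $\Delta^mV_{\iota(x)}(x)\le-\epsilon m$. Set

$$f_j=\frac1R\sum_{i<R}\mathsf P\big(X^{im}\notin\mathcal F_m,\ \iota(X^{im})=j\big).$$

By (1),

$$nc_j(n)=\sum_{i<R}\mathsf E\Delta^mV_j(X^{im})\le n\big[(1-f_j)c_j(m)-\epsilon f_j\big],$$

which is (2).

For (3), let $T=\sigma\sqrt R$, and define $\phi$ by $\phi(0)=0$ and $\phi'(v)=\min\{1,(v-Km)^+/T\}$. Then

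$$v\le\phi(v)+Km+\frac T2,\qquad \phi(v')\le\phi(v)+\phi'(v)(v'-v)+\frac{(v'-v)^2}{2T}.$$

The product $\phi'(V_j(x))\Delta^mV_j(x)$ vanishes on $\mathcal F_m$, is nonpositive when $\iota(x)=j$, and is at most $mc_j(m)$ otherwise. Also $\phi(V_j(x^*))=0$, because $x^*\in\mathcal F_m$. Summing over the $R$ blocks and using Lemma 2.2 gives

$$nc_j(n)\le\mathsf EV_j(X^n)\le nc_j(m)\sum_{i\ne j}f_i+\frac{R\sigma^2}{2T}+Km+\frac T2 .$$

Division by $n$ gives (3). ∎

### 2.2 Proof of Theorem 2.1(ii)

*Choice of scales.* Put $\delta=1/b\le1/4$ and $D=24(1+K)/\delta^2$. Starting from $n_0=1$ and $\kappa_{-1}=1$, define

$$\kappa_\ell=c(n_\ell),\qquad R_\ell=\lceil D\kappa_{\ell-1}/\kappa_\ell^2\rceil,\qquad n_{\ell+1}=R_\ell n_\ell .$$

Stop at the first $L$ for which $\kappa_L\le\epsilon/(2J)$ or $n_L>H^+$. The $\kappa_\ell$ are non-increasing.

For $\ell<L$, apply Lemma 2.3 with $m=n_\ell$ and $h=n_{\ell-1}$, taking $h=1$ when $\ell=0$. In either case $c(h)\le\kappa_{\ell-1}$ and $h/m\le\kappa_{\ell-1}$. The last two terms of (3) therefore sum to at most

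$$\kappa_\ell\big(K/D+\sqrt{6/D}\big)\le\delta\kappa_\ell.$$

*A decreasing potential.* Let $\Pi_\ell=\prod_j(c_j(n_\ell)+\epsilon)^{1/J}$, so that $\epsilon\le\Pi_\ell\le\kappa_\ell+\epsilon$. Choose $j$ with $c_j(n_\ell)=\kappa_\ell$, and put $u=\sum_{i\ne j}f_i$. Use (1) and (3) for this index, and (2) for the others. The inequality of arithmetic and geometric means gives

$$\left(\frac{\Pi_{\ell+1}}{\Pi_\ell}\right)^J\le\min\left\{1,\frac{(u+\delta)\kappa_\ell+\epsilon}{\kappa_\ell+\epsilon}\right\}\left(1-\frac u{J-1}\right)^{J-1}.\tag{4}$$

Call a step $\ell<L$ *early* if $\kappa_\ell\ge\epsilon/\delta$, and *late* otherwise. The early steps are $0,\dots,L_1-1$ for some $L_1$.

At an early step the first factor in (4) is at most $u+2\delta$. The same inequality of means then gives

$$\frac{\Pi_{\ell+1}}{\Pi_\ell}\le\frac{J-1+2\delta}J=:e^{-a'},\qquad a'=a-O(1/b).$$

For $\ell=L_1-i$ with $i\ge1$, it follows that $\epsilon\le\Pi_{L_1}\le2\kappa_\ell e^{-ia'}$. That is, $0\le\log(1/\kappa_\ell)\le\log(2/\epsilon)-ia'$. Hence

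$$L_1\le\frac ba+O(1),\qquad\sum_{\ell<L_1}\log\frac1{\kappa_\ell}\le\frac{\log^2(2/\epsilon)}{2a'}=\frac{b^2}{2a}+O(b).$$

At a late step, the second factor in (4) is at most $e^{-1/2}$ if $u\ge1/2$. If $u<1/2$, the first factor is at most $1-1/(8J+4)$, because $\kappa_\ell>\epsilon/(2J)$. At the first late step $\Pi_\ell\le(1+b)\epsilon$. So there are $O(\log b)$ late steps, each with $\log(1/\kappa_\ell)=O(b)$.

Altogether,

$$\log n_L\le L\log(2D)+\sum_{\ell<L}\log\frac{\kappa_{\ell-1}}{\kappa_\ell}+\sum_{\ell<L}\log\frac1{\kappa_\ell}\le\frac{b^2}{2a}+O(b\log b),\tag{5}$$

since the middle sum telescopes to at most $\log(2J/\epsilon)$. The implied constant does not depend on $C$. For large $C$ we thus have $n_L\le H^+$, and so $N=n_L$ satisfies $c(N)\le\epsilon/(2J)$.

*Conclusion.* By (1), $\Delta^NV\le\epsilon N/2$ everywhere and $\Delta^NV\le-\epsilon N/2$ outside the finite set $\mathcal F_N$. Foster's criterion for the $N$-step chain gives positive recurrence and the bound on the hitting time (see [13]).

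The $N$-step increment of $V$ has second moment at most $J^2N^2$, and $V\le KN$ on $\mathcal F_N$. Therefore

$$\Delta^N(V^2)\le2V\Delta^NV+J^2N^2\le-\epsilon NV+(2\epsilon K+J^2)N^2 .$$

Summing along the $N$-step chain and applying Fatou's lemma gives $\pi(V)\le(2K+J^2/\epsilon)N$. By (5), this is at most $H^+$. ∎

**Remarks:**

1. The two normalizations are natural in Rosberg's setting, where $\mathcal X=\mathbb Z_+^J$, $\mathcal X_j=\{x_j<N_j\}$, and downward jumps are bounded. If the $V_j$ are Lipschitz and the jumps have bounded second moments, Assumptions 2.2 and 2.3 hold after rescaling.

2. A finite horizon suffices without linear growth. Suppose $V\le\Phi(k)$ on $\mathcal F_k$. Then Lemma 2.3 holds with $\Phi(m)/m$ in place of $K$, and (4) holds for small $\epsilon$ with $R_\ell=\lceil\epsilon^{-3}(1+\Phi(n_\ell)/n_\ell)\rceil$. Under Assumptions 2.1 and 2.2, positive recurrence therefore needs finiteness of $\mathcal F_k$ at only $b/a+O(\log b)$ explicit values of $k$.

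### 2.3 Proof of Theorem 2.2

The example has $L$ levels, which switch on as the chain ages. Each level blocks the growth of the $J$ functions in rotation and removes about a fraction $1/J$ of the remaining growth rate. To preserve order, copies of different ages must agree on the rotation, so we extract its clock from the inputs. The tool is the deterministic coin tossing of Cole and Vishkin [14].

Let $L$ be large. A *letter* is an element of $\{0,\dots,Z-1\}$, where $Z=2^{L^3}$.

**Lemma 2.4** *Let $L$ divide $h$. Consider sequences of letters $(z_t)_{t\in\mathbb Z}$ in which any $2Lh$ consecutive letters are distinct. There is a translation-invariant rule assigning to each such sequence a set $M\subset\mathbb Z$, unbounded in both directions, whose gaps lie in $[h,(1+1/L)h]$. Whether $t\in M$ depends only on $z_{t-56L^4h},\dots,z_t$.*

*Proof:* For powers of two $g$ we construct sets $M_g$ with gaps in $[g,2g)$, starting from $M_1=\mathbb Z$.

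Let $t_i$ be the points of $M_g$ in order. Give $t_i$ the colour $2k+e$, where $k\ge0$ is the first binary position at which $z_{t_i}$ and $z_{t_{i+1}}$ differ, and $e$ is that digit of $z_{t_i}$. Adjacent colours differ, and there are $2L^3$ colours. Consecutive local maxima of the colour are thus between $2$ and $4L^3$ indices apart. Cut each interval between consecutive local maxima into pieces of length $2g$, except for a last piece of length in $[2g,4g)$. The endpoints form $M_{2g}$. This step enlarges the radius of dependence by at most $12L^3g$, so $M_g$ has radius at most $12L^3g$.

Stop at $g\in[Lh,2Lh)$. Cut each gap, of length $G$ say, into $\lfloor G/h\rfloor\ge L$ pieces that are as equal as possible. Their lengths lie in $[h,h+h/L]$, and the radius of dependence is now at most $28L^4h$. Translate the set forward by $28L^4h$. ∎

Fix the parameters

$$\theta_\ell=\Big(1-\frac1J-\frac3L\Big)^\ell,\qquad d_\ell=\theta_{\ell-1}-\theta_\ell,\qquad h_1=JL,\qquad h_{\ell+1}=h_\ell\lceil8L/\theta_\ell\rceil,$$

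and put $r_\ell=60L^4h_\ell$ and $N=4r_L$. Then

$$\theta_L=e^{-aL+O(1)},\qquad h_L\ge e^{aL(L-1)/2},\qquad N=e^{O(L^2)}.\tag{6}$$

A *word* is a finite string $w=z_1\cdots z_n$ of distinct letters. It extends to a sequence as in Lemma 2.4: complete it to a list of all letters and repeat that list periodically.

The *release times* of index $j$ at level $\ell$ are the points of $M+(j-1)h_\ell/J$, where $M$ is given by Lemma 2.4 with $h=h_\ell$. For $r_\ell\le t\le n$, whether $t$ is a release time is determined by the last $r_\ell$ letters up to time $t$.

Fix $j$. For $0\le t\le n$ we define an accrual $u_t^\ell$, a debt $q_t^\ell$ and an income $\gamma_t^\ell$. Put $\gamma_t^0=1$, and for $1\le\ell\le L$ put

$$u_0^\ell=q_0^\ell=0,\qquad\gamma_t^\ell=(\gamma_t^{\ell-1}-q_t^\ell)^+ .$$

To pass from $t$ to $t+1$:

1. Replace $q^\ell$ by $(q_t^\ell-\gamma_t^{\ell-1})^+$.
2. If $t\ge r_\ell$, add $d_\ell$ to $u^\ell$.
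3. If $t+1$ is a release time, transfer all of $u^\ell$ to $q^\ell$.

These quantities depend at time $t$ only on $z_1,\dots,z_t$. The increment of $u^\ell+q^\ell$ is $d_\ell\mathbb I\{t\ge r_\ell\}-\gamma_t^{\ell-1}+\gamma_t^\ell$, so

$$\sum_{t<n}(\gamma_t^\ell-\theta_\ell)=\sum_{k\le\ell}\big[d_k\min(n,r_k)+u_n^k+q_n^k\big].\tag{7}$$

Let $U_j(w)$ be the value of (7) for $\ell=L$, and let $\gamma_j(w)=\gamma_n^L$. Thus $0\le U_j(w)\le|w|$ and $0\le\gamma_j(w)\le1$.

**Lemma 2.5** *The following hold for $1\le\ell\le L$.*

*(a) Each debt is cleared by the next release, and $u_t^\ell+q_t^\ell\le4h_\ell$.*

*(b) If $w$ is a suffix of $w'$, then $\gamma_j(w)\ge\gamma_j(w')$. If also $|w|\ge N$, then $U_j(w)=U_j(w')$.*

*(c) If $|w|\ge r_\ell+4h_\ell$, the last $r_\ell+4h_\ell$ letters of $w$ determine an index $j$ such that $\gamma_j(ww')=0$ for every word $ww'$ with $|w'|\le h_\ell/L$.*

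*Proof:* (a) We use induction on $\ell$. We have $\sum_{k<\ell}4h_k\le\theta_{\ell-1}h_\ell/L$. By (7) at level $\ell-1$, every interval $I$ of times satisfies

$$\theta_{\ell-1}\big(|I|-h_\ell/L\big)\le\sum_{t\in I}\gamma_t^{\ell-1}\le\theta_{\ell-1}\big(|I|+h_\ell/L\big),\tag{8}$$

where the upper bound is asserted only when $\min I\ge r_\ell$. A release transfers at most $d_\ell(1+1/L)h_\ell\le\theta_{\ell-1}(1-1/L)h_\ell$. By (8) it is cleared within $h_\ell$ steps. Hence $u^\ell$ and $q^\ell$ are each at most $2h_\ell$.

(b) Align the ends of the two words and use a common extension, so that the release times agree. Accrual starts no later for $w'$. Induction on the level and on time shows that $u^\ell$ and $q^\ell$ are at least as large for $w'$, and that $\gamma^\ell$ is at most as large.

If $|w|\ge r_\ell+4h_\ell$, the final values of $u^\ell,q^\ell,\gamma^\ell$ coincide for the two words. Indeed, the last two releases occur after accrual has started in both. By (a), the debts agree at the last release. From then on the incomes $\gamma^{\ell-1}$ agree, by induction on $\ell$. The claim about $U_j$ now follows from (7).

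(c) Let $n=|w|$. Some index $j$ has a release time $t_0$ with $0\le n-t_0<(1/J+1/L)h_\ell$. Its preceding release occurs after time $r_\ell$, so

$$q_{t_0}^\ell\ge d_\ell h_\ell=\theta_{\ell-1}(1/J+3/L)h_\ell .$$

By (8), this debt absorbs all income for $(1/J+2/L)h_\ell$ steps. During those steps $\gamma^\ell$ vanishes, and so does $\gamma^L$. ∎

*The chain.* A state is a pair $(w,s)$, where $w$ is a word with $|w|\le N$ and $s\in\mathbb Z_+$. Declare $(w,s)\preceq(w',s')$ if $w$ is a suffix of $w'$ and $s\le s'$. The input is uniform on the $Z$ letters and one extra symbol $\ast$.

- On a letter $z$, let $w^+$ consist of the last $\min(|w|+1,N)$ letters of $wz$. The new word $\tilde w$ is the longest suffix of $w^+$ with distinct letters. The counter becomes $(s-1)^++|w^+|-|\tilde w|$.
- On $\ast$, delete the first letter of $w$, if any. The counter becomes $(s-1)^+$.

Call $|w^+|-|\tilde w|$ the *loss*. If the smaller of two ordered states has positive loss, both get the same new word, and the larger state loses at least as much. It follows that both maps preserve order.

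Restrict the chain to the states reachable from $x^*=(\emptyset,0)$. Repeated $\ast$ leads to $x^*$ and fixes it, so the chain is irreducible and aperiodic.

*The functions.* Put $\epsilon'=\theta_L/4$, $\zeta=\epsilon'/N$ and

$$V_j(w,s)=U_j(w)+2s+\zeta\sum_{i<|w|}(N-i),\qquad\mathcal X_j=\{s=0,\ \gamma_j(w)>0\}.$$

Call a step *regular* if its input is a letter that does not occur in $w$. By (7) and Lemma 2.5(b), a regular step changes $V_j$ by exactly

$$G_j(w,s)=\gamma_j(w)-4\epsilon'-2\,\mathbb I\{s>0\}+\zeta(N-|w|).$$

The other steps have total probability at most $(N+1)/Z$ and change $V_j$ by at most $5N$. By (6), for large $L$,

$$|\Delta V_j-G_j|\le\zeta/3,\qquad \mathsf E_x\big(V_j(X^1)-V_j(x)\big)^2\le10 .\tag{9}$$

Outside $\mathcal X_j$ we have $G_j\le-3\epsilon'$, and hence $\Delta V_j\le-\epsilon'$.

Let $x\preceq x'$. If their words differ, or if exactly one of their counters is zero, then $G_j(x)\ge G_j(x')+\zeta$. Otherwise the increments of $V_j$ have the same law at $x$ and $x'$. Thus $\Delta V_j$ is non-increasing.

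*Distances.* Clearly $\tau_j(w,s)\ge s$, so every $\mathcal A_k$ is finite. We claim that

$$|w|\ge2r_\ell\quad\Longrightarrow\quad\max_j\tau_j(w,s)\ge h_\ell/L .\tag{10}$$

Take $j$ from Lemma 2.5(c), and suppose that the counter is zero after $i\le h_\ell/L$ steps. The counter falls by at most one per step, so the total loss is at most $i$. At most $2i$ letters have therefore been removed from the front of the word. The current word consists of a suffix of $w$ of length at least $r_\ell+4h_\ell$, followed by at most $i$ letters. Its $\gamma_j$ is zero, which proves (10).

*Growth.* Put $r_0=0$, $h_0=1$ and $r_{L+1}=\infty$, and let $2r_\ell\le|w|<2r_{\ell+1}$. The choice of parameters gives $\theta_\ell|w|=O(L^5h_\ell)$. The $k$th term on the right of (7) is at most $r_k+4h_k$, and also at most $d_k|w|$. Use the first bound for $k\le\ell$ and the second for $k>\ell$. The last term of $V_j$ is at most $\epsilon'|w|\le\theta_\ell|w|$. Hence $V_j\le2s+O(L^5h_\ell)$, and by (10),

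$$V(x)\le C_1L^6\big(1+\max_j\tau_j(x)\big)\tag{11}$$

for a constant $C_1$.

*Proof of part (i).* Multiply every $V_j$ by $K/(C_1L^6)$. By (9) and (11), all three assumptions hold with $H=\infty$ and with $\mathcal A_k$ in place of $\mathcal F_k$. The drift margin is

$$K\epsilon'/(C_1L^6)=e^{-aL-O(\log L)}.$$

This is at least $\epsilon$ for a suitable $L=b/a-O(\log b)$.

The chain is positive recurrent by Theorem 2.1(i). With probability at least $1-N^2/Z\ge1/2$, the last $N$ inputs are distinct letters. Then $|w|=N$ and $U_j(w)\ge d_Lr_L$. By (6), the rescaled $V$ is then at least $\exp(aL^2/2-O(L))\ge H^-$.

*Proof of part (ii).* Return to the unscaled functions, and adjoin a coordinate $y\in\mathbb Z_+$ with its usual order.

- On a letter, update $(w,s)$ as before. Increase $y$ by one if, before the step, $y>0$ or $|w|=N$.
- On $\ast$ with $y>0$, decrease $y$ by one and leave $(w,s)$ unchanged.
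- On $\ast$ with $y=0$, proceed as before.

These maps preserve the product order. On the states reachable from $(\emptyset,0,0)$, the chain is irreducible and aperiodic. It is transient, because while $y>0$ this coordinate is a simple random walk with upward probability $Z/(Z+1)$.

Add to each $V_j$ the term $\epsilon'|w|$ if $y=0$, and $\epsilon'(N+2-2^{1-y})$ if $y>0$. This adds $\epsilon'2^{-y}$ to $G_j$. Both (9) and the bound $\Delta V_j\le-\epsilon'$ outside $\mathcal X_j$ persist.

For monotonicity of the drift, the only new case is $y<y'$ with the same $w$ and the same value of $\mathbb I\{s>0\}$. If $y\le1$, the values of $G_j$ differ by at least $\epsilon'/4\ge\zeta$. On $y\ge2$, the drift depends on $y$ only through the decreasing term $\epsilon'2^{-y}(Z-2)/(Z+1)$.

The proof of (10) is unchanged, and (11) holds on $\{y=0\}$. Every reachable state with $y>0$ has $|w|+s\ge N$, since this holds when $y$ becomes positive and is preserved while $y>0$. Such a state has $|w|\ge2r_L$ or $s\ge2r_L$, and hence $\max_j\tau_j\ge h_L/L$.

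For $k\le h_L/L$, the set $\mathcal A_k$ therefore lies in the finite set $\{y=0,\ s<k\}$. Rescale as in part (i), and note that $h_L/L\ge H^-$. ∎

## 3 Stability of Slotted-Aloha with Independent Sources

Section 3.1 describes the model. Section 3.2 introduces dominating queues and states the new region, Section 3.3 proves stability, and Section 3.4 gives a converse. From Section 2 we need only Lemma 2.1.

### 3.1 Model

Queue $j$ receives i.i.d. batches $\Lambda_j^n$ with finite mean $\lambda_j>0$. Its attempt variables $Y_j^n$ are i.i.d. Bernoulli with parameter $p_j\in(0,1)$, and $\bar p_j=1-p_j$. All $2J$ sequences are independent. The queue lengths evolve by

$$Q_j^{n+1}=Q_j^n-D_j^n+\Lambda_j^n,\qquad D_j^n=W_j^n\prod_{k\ne j}(1-W_k^n),\qquad W_j^n=Y_j^n\,\mathbb I\{Q_j^n>0\}.$$

The chain is irreducible and aperiodic when all $\lambda_j<1$. It preserves the componentwise order. Indeed, if $Q\le Q'$ and $Q_j=Q_j'$, then $D_j'\le D_j$, and a strict inequality cannot be reversed by one departure.

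### 3.2 Dominating Queues

Let $S_k^n=Y_k^n\prod_{l\ne k}(1-Y_l^n)$, with mean $\mu_k=p_k\prod_{l\ne k}\bar p_l$. As in [1, 2], the queues

$$\hat Q_k^{n+1}=(\hat Q_k^n-S_k^n)^++\Lambda_k^n$$

satisfy $\hat Q^n\ge Q^n$ when both systems start empty. We use them only to bound the probability of a collision. Define

$$v_m=\prod_{l>m}\bar p_l,\qquad\omega_k=p_k\min\{1,\lambda_k/\mu_k\},\qquad\Gamma_0=0,$$

$$\Gamma_m=\min\left\{\Gamma_{m-1}+\frac{\lambda_m}{v_m},\ \ \frac1{v_m}\sum_{k\le m}\lambda_k+\sum_{k\le m}\omega_k-1+\prod_{k\le m}(1-\omega_k)\right\}.\tag{12}$$

**Proposition 3.1** *Let $\mathcal E$ be the set of $\lambda$ such that, for some numbering of the queues,*

$$\frac{\lambda_j}{p_jv_j}+\Gamma_{j-1}<1,\qquad1\le j\le J.\tag{13}$$

*The chain of Section 3.1 is positive recurrent for $\lambda\in\mathcal E$. For every $J\ge3$ and every $p\in(0,1)^J$, the set $\mathcal E$ strictly contains the region $\mathcal C$ of [6].* ∎

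The region $\mathcal C$ is obtained by always taking the first entry in (12). For $J=3$, the last condition in (13) reads

$$\frac{\lambda_3}{p_3}+\frac{\lambda_1+\lambda_2}{\bar p_3}+\omega_1\omega_2<1 .$$

For example, if $p_j=1/3$ and $\lambda_1=\lambda_2=2/27$, the bound on $\lambda_3$ rises from $13/54$ to $1/4$.

### 3.3 Positive Recurrence of the Queue Lengths

Start both systems empty. By order preservation their mean queue lengths are non-decreasing in $n$. Hence, in every slot,

$$\mathsf ED_k^n\le\lambda_k,\qquad \hat\omega_k:=p_k\mathsf P(\hat Q_k^n>0)\le\omega_k .$$

Fix $n$, omit it from the notation, and let $T_m=\sum_{k\le m}W_k$. The event that $Y_l=0$ for all $l>m$ has probability $v_m$ and is independent of $W_1,\dots,W_m$. Therefore

$$\mathsf P(W_m=1,T_{m-1}=0)\le\frac{\lambda_m}{v_m},\qquad\mathsf P(T_m=1)\le\frac1{v_m}\sum_{k\le m}\lambda_k .\tag{14}$$

Let $\hat T_m=\sum_{k\le m}Y_k\mathbb I\{\hat Q_k>0\}\ge T_m$. Since the sources are independent,

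$$\mathsf P(\hat T_m=0)=\mathsf E\prod_{k\le m}\varphi_k,\qquad \varphi_k=1-p_k\mathsf P\big(\hat Q_k>0\mid (S_k^t)_{t<n}\big).$$

Each $\varphi_k$ is a nonnegative non-decreasing function of $(S_k^t)_{t<n}$. Within one slot at most one $S_k^t$ equals one, and for $\alpha_k,\beta_k\ge0$,

$$\mathsf E\prod_k(\alpha_k+\beta_kS_k^t)=\prod_k\alpha_k+\sum_k\mu_k\beta_k\prod_{l\ne k}\alpha_l\le\prod_k(\alpha_k+\beta_k\mu_k).$$

Replacing the $S_k^t$ by independent variables, one slot at a time, thus cannot decrease $\mathsf E\prod_k\varphi_k$. This is an instance of negative association [15]. We obtain $\mathsf P(\hat T_m=0)\le\prod_{k\le m}(1-\hat\omega_k)$, and so

$$\mathsf P(T_m\ge2)\le\mathsf E(\hat T_m-1)^+\le\sum_{k\le m}\hat\omega_k-1+\prod_{k\le m}(1-\hat\omega_k).$$

The right side is non-decreasing in each $\hat\omega_k$. Together with (14), this proves $\mathsf P(T_m\ge1)\le\Gamma_m$ by induction on $m$.

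The first inequality in (14) also gives $p_j\mathsf P(Q_j>0,T_{j-1}=0)\le\lambda_j/v_j$. Under (13), there is therefore an $\epsilon>0$ such that

$$\mathsf P(Q_j^n=0)\ge1-\Gamma_{j-1}-\frac{\lambda_j}{p_jv_j}\ge\epsilon\qquad\text{for all }j,n.\tag{15}$$

Apply Lemma 2.1 with $g_j=\mathbb I\{Q_j=0\}-\epsilon$. Since $g_j^k=-\epsilon$ whenever $Q_j\ge k$, the chain is positive recurrent.

It remains to prove strict inclusion. Take $\lambda_1=\dots=\lambda_{J-1}=t$ with $t$ small, and $\lambda_J$ close to $p_J$. Membership in $\mathcal C$ forces queue $J$ to be numbered last. It then requires $\lambda_J/p_J+ct<1$, for a constant $c>(J-1)/\bar p_J$ when $J\ge3$. On the other hand, $\Gamma_{J-1}\le(J-1)t/\bar p_J+O(t^2)$, and the other conditions in (13) hold for small $t$. Hence $\mathcal E\setminus\mathcal C$ is nonempty. ∎

### 3.4 Remarks on Instability

For a given batch distribution the true stability region may exceed $\mathcal E$. For three queues, however, no better condition on the rates alone exists once bursty sources are admitted. Call a source *Markov-modulated* if its batch law, of finite mean, is selected by a stationary irreducible aperiodic chain with finitely many states.

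**Proposition 3.2** *Consider independent Markov-modulated sources.*

*(a) For any $J$ and any $\lambda\in\mathcal E$, the queue lengths started from the empty state are tight.*

*(b) If $J=3$ and $\lambda$ lies outside the closure of $\mathcal E$, there are such sources with rates $\lambda$, and an initial state, for which the backlog tends to infinity with positive probability.* ∎

*Proof:* (a) We use the construction of Loynes [16]. The queue lengths at time $t$ of a system started empty at time $-n$ increase with $n$ to a stationary ergodic limit $Q^{\infty,t}$. Mean queue lengths from the empty state are again non-decreasing, so the proof of (15) applies. Thus $\mathsf P(Q_j^{\infty,t}=0)\ge\epsilon$. By ergodicity, almost surely $Q_j^{\infty,t}=0$ for some $t\ge0$, and then $Q_j^{\infty,0}\le t$.

(b) Number the queues so that $\lambda_k/\mu_k$ is non-decreasing. Some left side of (13) exceeds one. Scale $\lambda$ down slightly so that this remains true and no left side equals one. The original rates can be restored afterwards by adding Poisson arrivals, which only lengthens the queues.

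Let $j$ be the first index at which (13) fails. Following the indistinguishability argument of [2, 4], let queues $j,\dots,3$ attempt even when empty. The proof of (a) applies to the queues below $j$, which therefore have throughputs $\lambda_k$.

If $j\le2$, take Poisson sources. Queue $j$ then succeeds at rate $p_jv_j(1-\Gamma_{j-1})<\lambda_j$.

If $j=3$, let source 3 be Poisson and fix $\delta>0$. For $k=1,2$, choose source $k$ as follows.

- If $\lambda_k>\mu_k$, it is always on and emits Poisson batches of mean $\lambda_k$.
- Otherwise it is on with probability $\lambda_k/((1+\delta)\mu_k)$. It emits Poisson batches of mean $(1+\delta)\mu_k$ when on and nothing when off. Its state is resampled with probability $\rho$ in each slot.

Suppose both sources stay on forever. Both queues have positive drift while both are nonempty. From any state, there is thus a probability, bounded away from zero, that after the first slot neither queue ever empties. By repeated trials and order preservation, the probability that both are nonempty after $B$ slots tends to one as $B\to\infty$, uniformly in the initial state.

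Let $\rho\to0$ and then $B\to\infty$. The stationary probability that queues 1 and 2 both attempt is at least $\omega_1\omega_2/(1+\delta)^2-o(1)$. The probability that exactly one of them attempts is $(\lambda_1+\lambda_2)/\bar p_3$. For small $\delta$ and $\rho$, queue 3 therefore succeeds at a rate below $\lambda_3$.

In all cases, queue $i\ge j$ succeeds at $\mu_i/\mu_j$ times the rate of queue $j$, which is less than $\lambda_i$. If queues $j,\dots,3$ start sufficiently long, then with positive probability they never empty and tend to infinity. On this event the modified and original systems coincide. ∎

## 4 Conclusion

For order-preserving chains with a least state and non-increasing drifts, under second-moment and linear-growth normalizations, the criterion with $J\ge2$ Lyapunov functions needs only a finite horizon. The required horizon and the worst-case stationary mean both have logarithm

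$$\frac{\log^2(1/\epsilon)}{2\log\frac J{J-1}}+O\big(\log(1/\epsilon)\log\log(1/\epsilon)\big).$$

The extremal chains live on a partially ordered set of words. We do not know whether polynomial bounds hold for chains with bounded jumps on $\mathbb Z_+^J$ with the componentwise order. For slotted-Aloha, we have not determined the best condition on the rates alone for $J\ge4$, or for $J=3$ when the sources are restricted to be i.i.d.

## References

[1] B. S. Tsybakov and V. A. Mikhailov, Ergodicity of a slotted ALOHA system, *Problemy Peredachi Informatsii* 15(4), 1979.

[2] R. Rao and A. Ephremides, On the stability of interacting queues in a multiple-access system, *IEEE Trans. Inform. Theory* 34, 1988.

[3] W. Luo and A. Ephremides, Stability of N interacting queues in random-access systems, *IEEE Trans. Inform. Theory* 45, 1999.

[4] W. Szpankowski, Stability conditions for some distributed systems: buffered random access systems, *Adv. Appl. Probab.* 26, 1994.

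[5] C. Bordenave, D. McDonald and A. Proutière, Asymptotic stability region of slotted Aloha, *IEEE Trans. Inform. Theory* 58, 2012.

[6] S. C. Kompalli and R. R. Mazumdar, On a generalized Foster-Lyapunov type criterion for the stability of multidimensional Markov chains with applications to the slotted-Aloha protocol with finite number of queues, arXiv:0906.0958.

[7] S. C. Kompalli and R. R. Mazumdar, On the stability of finite queue slotted Aloha protocol, *IEEE Trans. Inform. Theory* 59, 2013.

[8] Z. Rosberg, A positive recurrence criterion associated with multidimensional queueing processes, *J. Appl. Probab.* 17, 1980.

[9] F. G. Foster, On the stochastic matrices associated with certain queuing processes, *Ann. Math. Statist.* 24, 1953.

[10] S. C. Kompalli and R. R. Mazumdar, A note on the stability of multiclass Markovian queueing networks, arXiv:1006.4387.

[11] R. B. Lund and R. L. Tweedie, Geometric convergence rates for stochastically ordered Markov chains, *Math. Oper. Res.* 21, 1996.

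[12] T. Kamihigashi and J. Stachurski, Quantitative convergence rates for stochastically monotone Markov chains, arXiv:2409.19874.

[13] S. P. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, Springer, 1993.

[14] R. Cole and U. Vishkin, Deterministic coin tossing with applications to optimal parallel list ranking, *Information and Control* 70, 1986.

[15] K. Joag-Dev and F. Proschan, Negative association of random variables with applications, *Ann. Statist.* 11, 1983.

[16] R. M. Loynes, The stability of a queue with non-independent inter-arrival and service times, *Proc. Cambridge Philos. Soc.* 58, 1962.
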